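# Mean-variance portfolio selection with an uncertain exit-time under limited independence of returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known multi-period efficient frontier for an exogenous exit-time and Markov regime-switching involves only one-period means and covariances, but its derivation uses mutually independent returns. We determine how much of it survives under weaker hypotheses. If there is a riskless asset and the moments of the returns factorize across periods up to order $k\ge2$, we find the exact worst-case frontier for every exit distribution, and a strategy that attains it. We then take one regime, one risky asset with squared Sharpe ratio $s$, zero interest, and an exit-time uniform on $\{1,\dots,T\}$. For fixed $k$ and $s$, the worst-case maximal squared Sharpe ratio is asymptotic to $(sT)^{1-2^{-\lfloor k/2\rfloor}}$. For identically distributed $k$-wise independent returns it is asymptotic to $C_k(s)(sT)^{1-2^{1-k}}$, with an explicit constant. Mutual independence gives $sT$. The worst cases range over return laws with the given means and covariances, and these laws may depend on $T$.

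**Mathematics Subject Classification.** 91G10, 90C39, 90C47.

**Keywords.** Multi-period mean-variance portfolio selection, uncertain exit-time, regime-switching, $k$-wise independence, minimax strategy.

## Introduction

Li and Ng [10] solved the multi-period mean-variance (M-V) problem for independent returns. Wu and Li [13] combined regime-switching with an exogenous uncertain exit-time. Keykhaei [8] extended their solution to non-homogeneous markets in which all assets may be risky.

The formulas in these papers depend on the returns only through one-period means and covariances. Moreover, the independence hypothesis in [8] is worded for pairs of periods, although the dynamic programming argument there uses mutual independence. One may therefore hope that the formulas remain valid, at least approximately, for pairwise independent or uncorrelated returns. We show that they do not, and we compute the loss.

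Our first result concerns the regime-switching model with a riskless asset, when moments factorize across periods up to order $k\ge2$. Theorem 2.5 gives the exact worst-case frontier for every horizon $T$ and exit distribution. One strategy attains it under all such laws, and knowing the law does not improve the worst case. For nonzero initial wealth, the frontier of [8] is recovered exactly when $k\ge2T$. If all assets are risky with nonsingular covariances, the initial wealth is nonzero and $T\ge3$, then pairwise independence gives no finite variance bound (Proposition 2.7).

Our second result concerns a uniform exit-time. Take one regime, zero interest and one risky asset with one-period squared Sharpe ratio $s$. For fixed $s$ and $k\ge2$, the maximal squared Sharpe ratio of the exit wealth has the following worst-case asymptotics as $T\to\infty$.

| Hypothesis on the returns | Asymptotic value |
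|---|---|
| Mutually independent | $sT$ |
| Identically distributed and $k$-wise independent (Theorem 3.6) | $C_k(s)\,(sT)^{1-2^{1-k}}$ |
| Moments factorize up to order $k$ (Theorem 3.2) | $(sT)^{1-2^{-\lfloor k/2\rfloor}}$ |

The constant is explicit; for example, $C_2(s)=\sqrt s+\sqrt{1+s}$. Each additional order of independence halves the loss in the exponent. The nearly extremal laws have rare large returns and depend on $T$.

There are three lines of related work. First, for a specified dependent law, the optimal strategy is given by a backward recursion; see Černý and Kallsen [5] and, with an uncertain horizon, Zhang and Li [14].

Second, robust dynamic M-V problems with other ambiguity sets are studied in [6, 7, 9]. Rujeerapaiboon *et al.* [12] use white-noise ambiguity with a growth criterion. Affine and polynomial strategies serve as tractable approximations in [3, 4]; here a polynomial strategy is exactly minimax. Our lowest level, $k=2$, reflects the familiar principle that linear rules suffice when only two moments are known.

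Third, Benjamini *et al.* [2] and Peled *et al.* [11] bound the probability that $k$-wise independent bits all equal one. The use of squared polynomials of degree $\lfloor k/2\rfloor$ comes from that work and from the classical moment problem, where rare large atoms are also a standard device. Limited independence in prophet inequalities is studied in [1]. To our knowledge, neither the exact frontiers for general $k$ nor the two exit-time asymptotics appear in this literature.

Section 1 states the problem and Section 2 derives the worst-case frontier. Section 3 treats the uniform exit-time. Section 4 returns to the numerical example of [8].

## 1. Problem formulations

The regimes $X_0=i_0,X_1,\dots,X_T$ form a Markov chain on a finite set $S$, with transition matrices $Q_1,\dots,Q_T$. For a function $f_{n+1}$ on $S$, write $\bar f_{n+1}=Q_{n+1}f_{n+1}$. The exit-time $\tau$ takes values in $\{1,\dots,T\}$. Put $p_n=\mathrm P(\tau=n)$, so that $p_0=0$, and assume $p_T>0$.

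In period $n\in\{0,\dots,T-1\}$ and regime $i$, the riskless gross return is $r_n(i)>0$. The excess return vector $R_n(i)\in\mathbb R^N$ has a given mean $m_n(i)\ne\mathbf 0$ and a given positive definite covariance matrix $\Sigma_n(i)$. Define
$$s_n(i)=m_n(i)'\Sigma_n(i)^{-1}m_n(i),\qquad \mathbf R_n=(R_n(i))_{i\in S}.$$
The chain, the exit-time and the sequence $(\mathbf R_n)$ are always independent of one another. Only the law $P$ of this sequence varies.

A strategy chooses $\pi_n\in\mathbb R^N$ as a measurable function of $X_0,\dots,X_n$ and $\mathbf R_0,\dots,\mathbf R_{n-1}$. Its wealth, which must be square integrable, satisfies
$$W_0=w_0,\qquad W_{n+1}=r_n(X_n)W_n+R_n(X_n)'\pi_n .$$

**Definition 1.1.** Let $k\ge2$. A law $P$ with the given means and covariances belongs to $\mathcal M_k$ if $\prod_n f_n(\mathbf R_n)$ is integrable and
$$\mathbb E_P\prod_n f_n(\mathbf R_n)=\prod_n\mathbb E_Pf_n(\mathbf R_n)$$
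for all polynomials with $\deg f_n\le2$ and $\sum_n\deg f_n\le k$.

Thus $\mathcal M_2$ consists of the serially uncorrelated laws. If the returns are *$k$-wise independent*, meaning that any $k$ or fewer of the $\mathbf R_n$ are independent, then $P\in\mathcal M_k$.

An investor who knows $P$ has the frontier
$$V_P(\mu)=\inf_\pi\{\mathbb V\mathrm{ar}_P[W_\tau]:\ \mathbb E_P[W_\tau]=\mu\}.$$
Our first problem is to find $\sup_{P\in\mathcal M_k}V_P(\mu)$.

## 2. Lagrange duality approach

### 2.1. Auxiliary problem

As in [8], we remove the mean constraint by a multiplier. If $\mathbb E_P[W_\tau]=\mu$, then for every $c\in\mathbb R$,
$$\mathbb V\mathrm{ar}_P[W_\tau]=\mathbb E_P(W_\tau-c)^2-(\mu-c)^2. \tag{2.1}$$
The auxiliary problem is to find the worst-case minimum of
$$\mathbb E_P(W_\tau-c)^2=\sum_np_n\mathbb E_P(W_n-c)^2 .$$

### 2.2. Solution to the auxiliary problem

**Lemma 2.1.** *Let $a,b>0$, let $\Sigma$ be positive definite, and let $s=m'\Sigma^{-1}m>0$. Put $\epsilon=sa/(b+sa)$. Then*
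$$\min_x\{a(y+m'x)^2+b\,x'\Sigma x\}=(1-\epsilon)ay^2=\Big(\frac1a+\frac sb\Big)^{-1}y^2,$$
*and the minimizer is $x=-(\epsilon/s)\,y\,\Sigma^{-1}m$.*

*Proof.* The objective is strictly convex and its gradient vanishes at this point. Substitution gives the value. ∎

Fix $d\ge1$. We define functions on $S$, omitting the argument $i$. Set $\alpha_T^j=\beta_T=p_T$ and $\theta_T=0$. For $n<T$, set $\epsilon_n^0=0$ and
$$\epsilon_n^j=\frac{s_n\bar\alpha^j_{n+1}}{\bar\alpha^{j-1}_{n+1}+s_n\bar\alpha^j_{n+1}}\quad(j\ge1),\qquad
\alpha_n^j=p_n+r_n^2(1-\epsilon_n^j)\bar\alpha^j_{n+1}\quad(j\ge0), \tag{2.2}$$
$$\beta_n=p_n+r_n(1-\epsilon_n^d)\bar\beta_{n+1},\qquad
\theta_n=\bar\theta_{n+1}+\epsilon_n^d\,\frac{(\bar\beta_{n+1})^2}{\bar\alpha^d_{n+1}}. \tag{2.3}$$
Here $j$ and $d$ are indices. The functions $\alpha_n^j,\beta_n,\theta_n$ are positive for $n<T$. Let
$$U_n(i,w)=\alpha_n^d(i)w^2-2c\beta_n(i)w+c^2\Big(\sum_{l\ge n}p_l-\theta_n(i)\Big).$$
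Completing the square and applying Lemma 2.1 gives
$$U_n(i,w)=p_n(w-c)^2+\min_x\{\bar U_{n+1}(i,r_nw+m_n'x)+\bar\alpha^{d-1}_{n+1}x'\Sigma_nx\}, \tag{2.4}$$
$$\alpha_n^jw^2=p_nw^2+\min_x\{\bar\alpha^j_{n+1}(r_nw+m_n'x)^2+\bar\alpha^{j-1}_{n+1}x'\Sigma_nx\}\qquad(j\ge1). \tag{2.5}$$
Write $\alpha=\alpha_0^d(i_0)$, $\beta=\beta_0(i_0)$, $\theta=\theta_0(i_0)$ and
$$U(c)=U_0(i_0,w_0)=\alpha w_0^2-2c\beta w_0+c^2(1-\theta).$$

Our strategy divides the wealth into accounts $W^d,\dots,W^0$. Each account keeps its expected gain and passes its unexpected gain to the account below it. Account $0$ holds only the riskless asset.

Precisely, start with $W_0^d=w_0$ and $W_0^j=0$ for $j<d$. Evaluate all coefficients at $X_n$, put $\xi_n=R_n(X_n)-m_n(X_n)$ and $\pi_n^0=\pi_n^{d+1}=\mathbf 0$, and define
$$\pi_n^j=-\frac{\epsilon_n^j}{s_n}\Big(r_nW_n^j-\mathbf 1_{\{j=d\}}\frac{c\bar\beta_{n+1}}{\bar\alpha^d_{n+1}}\Big)\Sigma_n^{-1}m_n\qquad(1\le j\le d), \tag{2.6}$$
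$$W_{n+1}^j=r_nW_n^j+m_n'\pi_n^j+\xi_n'\pi_n^{j+1}\qquad(0\le j\le d).$$
The strategy $\pi^*(c)$ holds $\sum_j\pi_n^j$, and its wealth is $W_n=\sum_jW_n^j$.

**Lemma 2.2.** *Under $\pi^*(c)$, the first two moments of $W_\tau$ are the same for all $P\in\mathcal M_{2d}$, and $\mathbb E_P(W_\tau-c)^2=U(c)$.*

*Proof.* Fix the regime path. By induction, $W_n^j$ is a homogeneous polynomial of degree $d-j$ in $\xi_0,\dots,\xi_{n-1}$, of degree at most one in each period. Definition 1.1 therefore determines the first two moments of $W_n$, and we may compute them for independent Gaussian returns.

Under that law, given the regime path, the accounts $W_n^j$ with $j<d$ are centered and mutually orthogonal, while $W_n^d$ is constant. Hence
$$\mathbb E(W_n-c)^2=\mathbb EZ_n,\qquad Z_n=(W_n^d-c)^2+\sum_{j<d}(W_n^j)^2.$$
Put $\Phi_n=U_n(X_n,W_n^d)+\sum_{j<d}\alpha_n^j(X_n)(W_n^j)^2$. The conditional expectation of $\Phi_{n+1}$ at time $n$ is
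$$\bar U_{n+1}(X_n,r_nW_n^d+m_n'\pi_n^d)+\sum_{j<d}\bar\alpha^j_{n+1}\big[(r_nW_n^j+m_n'\pi_n^j)^2+(\pi_n^{j+1})'\Sigma_n\pi_n^{j+1}\big].$$
The positions (2.6) are the minimizers in (2.4) and (2.5), so this equals $\Phi_n-p_nZ_n$. Since $\Phi_T=p_TZ_T$, summation gives $\sum_np_n\mathbb EZ_n=\Phi_0=U(c)$. ∎

For the lower bound, we concentrate the variance in rare *spikes*. Under a measure $P_\eta$, let the $\chi_n$ be Bernoulli variables with mean $\eta$ and let the $\zeta_n$ be uniform on $\{-1,1\}^N$, all independent. Set
$$R_n(i)=m_n(i)+\eta^{-1/2}\chi_n\Sigma_n(i)^{1/2}\zeta_n,\qquad K_n=\sum_{l<n}\chi_l . \tag{2.7}$$
These returns have the required means and covariances. In lower bounds we let the investor observe all the variables of past periods, which can only help.

For $0<\delta\le1\le t$, define the weights
$$h(j)=1\ \ (j<d),\qquad h(d)=\delta,\qquad h(j)=t\ \ (j>d).$$
Let $U^\delta(c)$ be obtained like $U(c)$, but with $\delta\alpha_n^0$ in place of $\alpha_n^0$ when the higher levels are computed. Thus $U^1=U$. The case $\delta<1$ is needed in Section 3.

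**Lemma 2.3.** *In the market (2.7),*
$$\lim_{t\to\infty}\lim_{\eta\to0}\ \inf_\pi\ \mathbb E_\eta\sum_np_nh(K_n)(W_n-c)^2=U^\delta(c).$$

*Proof.* Let $u_n^j(i,w)$ be the value function when $K_n=j$. It is quadratic in $w$ at time $T$. Suppose that each $u_{n+1}^j$ is quadratic, with leading coefficient $\lambda_{n+1}^j>0$. Writing $y=r_nw+m_n'x$, dynamic programming gives
$$u_n^j(i,w)=p_nh(j)(w-c)^2+\min_x\big\{(1-\eta)\bar u^j_{n+1}(i,y)+\eta\bar u^{j+1}_{n+1}(i,y)+\bar\lambda^{j+1}_{n+1}x'\Sigma_nx\big\}.$$
This recursion also makes sense at $\eta=0$. By Lemma 2.1 and induction, $u_n^j$ is quadratic, $\lambda_n^j>0$, and all coefficients are continuous in $\eta\in[0,1)$. At $\eta=0$,
$$\lambda_n^j=p_nh(j)+r_n^2\big(1/\bar\lambda^j_{n+1}+s_n/\bar\lambda^{j+1}_{n+1}\big)^{-1}.$$
For $j>d$, the coefficient $\lambda_n^j$ is $t$ times a positive number independent of $t$. Hence $\lambda_n^d\to\delta\alpha_n^0$ as $t\to\infty$. For $j<d$, the limiting recursion is (2.2) at level $d-j$, and the limiting recursion for $u_n^0$ is (2.4). Both start from the bottom level $\delta\alpha_n^0$. ∎

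To turn the weights into probabilities, let $C=\{n:\chi_n=1\}$. For a set $A$ of periods, define
$$\psi_A=\prod_{n\in A}(\chi_n-\eta)\prod_{n\notin A}(1-\chi_n)
=\mathbf 1_{\{C\subseteq A\}}(1-\eta)^{|C|}(-\eta)^{|A\setminus C|}.$$
Then $\psi_A\to\mathbf 1_{\{C=A\}}$ uniformly as $\eta\to0$. For every set $F$ of periods,
$$\mathbb E_\eta[\psi_A\mid\chi_n,\ n\in F]=0\quad\text{unless }A\subseteq F. \tag{2.8}$$

**Theorem 2.4.** *Let $k\ge2$ and $d=\lfloor k/2\rfloor$. Then*
$$\sup_{P\in\mathcal M_k}\inf_\pi\mathbb E_P(W_\tau-c)^2=U(c).$$

*Proof.* Lemma 2.2 gives the upper bound. For the lower bound, take $\delta=1$ and
$$D=1+(t-1)\sum_{|A|>d}\psi_A . \tag{2.9}$$
As $\eta\to0$, we have $D\to h(K_T)$ uniformly. So $D>0$ for small $\eta$. By (2.8), $D$ is the density with respect to $P_\eta$ of a probability $P$ under which any $d$ of the $\chi_n$ keep their joint law. The $\zeta_n$ remain independent of each other and of the $\chi_n$.

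Consider a monomial of degree at most $2d+1$ in the coordinates of the vectors $\chi_n\zeta_n$. If some period has odd degree, its expectation is zero under both $P$ and $P_\eta$. Otherwise at most $d$ periods occur, and the expectations again agree. Hence $P\in\mathcal M_{2d+1}\subseteq\mathcal M_k$.

Since $h(K_T)\ge h(K_n)$, we have, uniformly over strategies,
$$\mathbb E_P(W_\tau-c)^2\ge(1-o(1))\,\mathbb E_\eta\sum_np_nh(K_n)(W_n-c)^2\qquad(\eta\to0).$$
Lemma 2.3 completes the proof. ∎

These laws have finite support and are equivalent to $P_\eta$, so they are arbitrage-free for small $\eta$. All their moments of order at most $k$ factorize. The theorem therefore also holds if the restriction $\deg f_n\le2$ is removed from Definition 1.1.

### 2.3. The worst-case frontier

**Theorem 2.5.** *Let $k\ge2$ and $d=\lfloor k/2\rfloor$. For every $\mu\in\mathbb R$,*
$$\sup_{P\in\mathcal M_k}V_P(\mu)=\frac{(\mu-\beta w_0)^2}{\theta}+\alpha w_0^2-\mu^2. \tag{2.10}$$
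*Under every $P\in\mathcal M_k$, the strategy $\pi^*(c)$ with $c=(\mu-\beta w_0)/\theta$ has mean $\mu$ and variance (2.10).*

*Proof.* Let $W_\tau$ be the exit wealth of $\pi^*(c)$. Its first two moments do not depend on $P\in\mathcal M_k$. Theorem 2.4 therefore gives $\mathbb E(W_\tau-y)^2\ge U(y)$ for every $y$, with equality at $y=c$. The derivatives at $y=c$ must agree, so
$$\mathbb EW_\tau=\beta w_0+c\theta=\mu.$$
By (2.1), the variance is $U(c)-(\mu-c)^2$, which is the right side of (2.10). Conversely, (2.1) and Theorem 2.4 give $\sup_PV_P(\mu)\ge U(c)-(\mu-c)^2$. ∎

The frontier of [8, Eq. (2.18) and Section 3.1] is (2.10) with every $\epsilon_n^j$ replaced by $s_n/(1+s_n)$. By (2.2), the worst-case frontier is thus that of an independent market whose covariance matrices are multiplied by $\bar\alpha^{d-1}_{n+1}/\bar\alpha^d_{n+1}$.

**Corollary 2.6.** *Let $w_0\ne0$. The worst-case frontier coincides with the frontier for independent returns if and only if $k\ge2T$.*

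*Proof.* Let $\alpha_n^\infty$ be the coefficient for independent returns. The function $(1/a+s/b)^{-1}$ is strictly increasing in $a$ and in $b$. Backward induction therefore gives $\alpha_n^j=\alpha_n^\infty$ for $j\ge T-n$, and $\alpha_n^j>\alpha_n^\infty$ for $j<T-n$.

If $d\ge T$, then $\epsilon_n^d=s_n/(1+s_n)$ for all $n$, and the frontiers agree. If $d<T$, the coefficients $\alpha$ differ. Since $w_0\ne0$, the polynomial (2.10) determines $(\alpha,\beta,\theta)$, so the frontiers differ. ∎

The next result explains why we assumed a riskless asset.

**Proposition 2.7.** *Suppose instead that all assets are risky, and that their gross returns have prescribed means and positive definite covariance matrices $\Omega_n(i)$. Let $T\ge2$, $w_0\ne0$ and $M>0$. There is a $(T-1)$-wise independent law in $\mathcal M_{2T-1}$ under which every self-financing strategy has $\mathbb V\mathrm{ar}[W_\tau]\ge M$.*

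*Proof.* Apply (2.7) and (2.9) to the gross returns, with $d=T-1$. The holdings $x_n$ satisfy $\mathbf 1'x_n=W_n$. Put $\kappa=\min_{n,i}(\mathbf 1'\Omega_n(i)^{-1}\mathbf 1)^{-1}$. For any constant $y$,
$$\mathbb E_\eta[\chi_n(W_{n+1}-y)^2\mid\text{history at time }n]\ge x_n'\Omega_n(X_n)x_n\ge\kappa W_n^2 .$$
Use this with $y=\mathbb E_PW_\tau$ in the last period and with $y=0$ in the earlier ones. For small $\eta$ we have $D\ge(t/2)\prod_n\chi_n$. Hence $\mathbb V\mathrm{ar}_P[W_\tau]\ge p_T(t/2)\kappa^Tw_0^2$, and $t$ is arbitrary. ∎

## 3. Special cases

In this section there is one regime and one risky asset, $r_n=1$, $s_n=s$, and $p_n=1/T$ for $1\le n\le T$. Rescaling the positions, we may assume that $\mathbb ER_n=1$. Write
$$\sigma^2=\mathbb V\mathrm{ar}[R_n]=1/s,\qquad \omega=\mathbb ER_n^2=1+\sigma^2.$$

Let $\mathrm{SR}_P^2$ be the supremum of $(\mathbb EG)^2/\mathbb V\mathrm{ar}[G]$ over nonzero gains $G=W_\tau-w_0$. Minimizing $\mathbb E(1-\lambda G)^2$ over $\lambda$ shows that
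$$\frac1{1+\mathrm{SR}_P^2}=\inf_x\frac1T\sum_{n=1}^T\mathbb E_PY_n^2,\qquad Y_0=1,\quad Y_{n+1}=Y_n-x_nR_n, \tag{3.1}$$
where $x$ ranges over strategies. For independent returns, $1+\mathrm{SR}^2=sT/(1-(1+s)^{-T})\sim sT$.

### 3.1. Moments that factorize up to order $k$

Define
$$z_n^0=\delta n,\qquad z_1^j=1,\qquad z_{n+1}^j=1+\big(1/z_n^j+s/z_n^{j-1}\big)^{-1}\quad(j\ge1).$$
This is (2.2) in reversed time, multiplied by $T$. Since $p_0=0$, taking $w_0=1$ gives
$$T\,U^\delta(0)=z_{T+1}^d-1. \tag{3.2}$$

**Lemma 3.1.** *For fixed $j$, $s$ and $\delta$, we have $sz_n^j\sim(s\delta n)^{2^{-j}}$ as $n\to\infty$. If $\delta=1$, then for all $j$ and $n$,*
$$(1+s)^{-1}n^{2^{-j}}\le z_n^j\le(1+s^{-1/2})^2n^{2^{-j}}.$$

*Proof.* Write $x_n=z_n^j$, $y_n=z_n^{j-1}$ and $H(x,y)=(1/x+s/y)^{-1}$. Assume inductively that $y_n$ is nondecreasing and unbounded and that $y_n/n$ is nonincreasing. Since $H$ is increasing, $x_n$ is nondecreasing.

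Put $g_0=1$ and $g_n=(x_{n+1}-1)/n=H(x_n/n,y_n/n)$, so that $g_1\le1$. If $g_n\le g_{n-1}\le1$, then
$$\frac{x_{n+1}}{n+1}=\frac{1+ng_n}{n+1}\le\frac{1+(n-1)g_{n-1}}n=\frac{x_n}n,$$
and hence $g_{n+1}\le g_n$. Thus $g_n$ and $x_n/n$ are nonincreasing. Since $x_{n+1}-x_n=ng_n-(n-1)g_{n-1}$,
$$0\le x_{n+1}-x_n=1-\frac{sx_n^2}{y_n+sx_n}\le g_n\le\min\{g_1,\ x_n/n\}.$$
The left inequality gives $x_n\le1+\sqrt{y_n/s}$. So $x_n/n\to0$, and the right inequality gives $(sx_n)^2\sim sy_n$. This completes the induction and proves the asymptotics.

If $\delta=1$, then $y_n\ge1$ and $g_1=1/(1+s)$. The same inequalities give
$$\sqrt{y_n/(1+s)}\le x_n\le(1+s^{-1/2})\sqrt{y_n}.$$
Iteration proves the bounds. ∎

**Theorem 3.2.** *For fixed $s>0$ and $k\ge2$,*
$$\inf_{P\in\mathcal M_k}\mathrm{SR}_P^2\sim(sT)^{1-2^{-\lfloor k/2\rfloor}}\qquad(T\to\infty).$$
*If $k=k(T)$ varies, the worst case retains a fraction of the independent squared Sharpe ratio bounded away from zero if and only if $k\ge2\log_2\log T-O(1)$.*

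*Proof.* Theorem 2.4, (3.1) and (3.2) give $1+\inf_P\mathrm{SR}_P^2=T/(z_{T+1}^d-1)$, with $\delta=1$. The first claim follows from Lemma 3.1.

Also $z_{T+1}^d\ge z_2^d=1+1/(1+s)$. Hence $z_{T+1}^d-1$ is comparable to $T^{2^{-d}}$, with constants depending only on $s$. It is bounded exactly when $d\ge\log_2\log T-O(1)$. ∎

For comparison, if the exit is certain at $T$, then (2.2) gives $1/\alpha=\sum_{j\le d}\binom Tjs^j$. This is the reciprocal of the bound in [2], quoted in [11, Eq. (1.3)], for bits of mean $1/(1+s)$. In that case, retaining a fixed fraction of $(1+s)^T$ requires $k$ of order $T$.

### 3.2. $k$-wise independent returns

Let $\mathcal I_k$ be the set of laws under which $R_0,\dots,R_{T-1}$ are identically distributed and $k$-wise independent, with mean $1$ and variance $\sigma^2$. For $0\le v\le\sigma^2$, define
$$\delta(v)=\frac{\sigma^2-v}{1+\sigma^2-v},\qquad q_k=2^{1-k},\qquad f_1(v)=\delta(v),\qquad f_k(v)=\sqrt{vf_{k-1}(v)}.$$
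Thus $f_k(v)=v^{1-q_k}\delta(v)^{q_k}$ for $k\ge2$.

The following example spends the part $v$ of the variance on spikes. It uses the rest to make all returns vanish, with probability about $\delta(v)$, after $k-1$ spikes.

**Lemma 3.3.** *For fixed $k\ge2$ and $0<v<\sigma^2$,*
$$\sup_{P\in\mathcal I_k}\frac{T}{1+\mathrm{SR}_P^2}\ge(f_k(v)-o(1))\,T^{q_k}\qquad(T\to\infty).$$

*Proof.* Put $d=k-1$ and $\delta=\delta(v)$. Fix $T\ge k$ and $t\ge1$. Add to $P_\eta$ independent variables $B_n$, equal to $0$ with probability $\delta$ and to $1/(1-\delta)$ otherwise. Then
$$R_n=B_n+\sqrt{v/\eta}\,\chi_n\zeta_n$$
has mean $1$ and variance $\sigma^2$.

For $|A|=d$, consider the law under which the variables $B_n$ with $n>\max A$ are all equal and keep their marginals. Let $\phi_A$ be its density with respect to their product law, with $\phi_A=1$ if there are no such variables. Set
$$D=1+\sum_{|A|=d}\psi_A(\phi_A-1).$$
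There are three cases:

- if $|C|>d$, then $D=1$;
- if $|C|=d$, then $D=1+(1-\eta)^d(\phi_C-1)>(1-\eta)^d\phi_C$;
- if $|C|<d$, then $D=1+O(\eta)$.

So $D>0$ for small $\eta$.

Condition on all the variables in a set $F$ of $k$ periods. The conditional expectation of $\psi_A(\phi_A-1)$ is the product of those of its two factors. By (2.8), the first vanishes unless $A\subseteq F$. If $A\subseteq F$, then $F$ contains at most one period after $\max A$, and the second vanishes. Thus $D$ is the density of a law $P\in\mathcal I_k$.

Take any strategy. Let $\hat Y$ be its process $Y$ frozen at the first time $n$ with $K_n=d$. We estimate $\mathbb E_\eta[DY_n^2]$ on the event $K_T\le d$.

If $K_n<d=K_T$, then $\phi_C$ involves only periods after $n$ and averages to one. If $K_n=K_T=d$, then under $\phi_C$ all returns after the last spike vanish with probability at least $\delta$, in which case $Y_n=\hat Y_n$. From any history, the probability of no further spike is at least $(1-\eta)^T$. Hence, as $\eta\to0$ and uniformly over strategies,
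$$\mathbb E_PY_n^2\ge(1-o(1))\,\mathbb E_\eta\big[(\mathbf 1_{\{K_n<d\}}+\delta\mathbf 1_{\{K_n\ge d\}})\hat Y_n^2\big].$$
Because $\hat Y$ is frozen, $\mathbb E_\eta[\hat Y_n^2;K_n>d]\le T\eta\,\mathbb E_\eta[\hat Y_n^2;K_n\ge d]$. Therefore
$$\mathbb E_PY_n^2\ge(1-o(1))\,\mathbb E_\eta[h(K_n)\hat Y_n^2].$$

Now average $\hat Y_n$ and its positions over all the variables $B_l$. By Jensen's inequality, the right side does not increase. Since $B_n$ has mean one and is independent of the position in period $n$, the averaged process comes from a strategy for the returns $1+\sqrt{v/\eta}\,\chi_n\zeta_n$.

This is the market (2.7) with squared Sharpe ratio $1/v$. Let $\eta\to0$ and then $t\to\infty$. By Lemma 2.3 and (3.2), the supremum in the statement is at least $z_{T+1}^d-1$, computed with $1/v$ in place of $s$. By Lemma 3.1 this is asymptotic to $v(\delta T/v)^{q_k}=f_k(v)T^{q_k}$. ∎

We now construct matching strategies. Fix a marginal law $\nu$ with mean $1$ and variance $\sigma^2$, and let $R$ have law $\nu$. Define
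$$J_k=\inf_x\sup_P\ \mathbb E_P\sum_{n=0}^TY_n^2,$$
where $P$ ranges over $k$-wise independent laws with marginals $\nu$. For $k=1$, the dependence is arbitrary. From now on, $o(\cdot)$ refers to $T\to\infty$ and is uniform in $\nu$.

Put $\tilde R=R\mathbf 1_{\{|R|\le\log T\}}$ and
$$v=\min\{\sigma^2,\ \mathbb E[R^2;|R|>\log T]\}.$$
We have $\mathbb E|R-\tilde R|\le\omega/\log T$, and so $\mathbb E\tilde R^2\ge(\mathbb E\tilde R)^2=1+o(1)$. It follows that
$$\mathbb E[R^2;|R|>\log T]=v+o(1),\qquad \mathbb E\tilde R^2=\omega-v+o(1). \tag{3.3}$$

**Lemma 3.4.** $J_1\le(\delta(v)+o(1))\,T$.

*Proof.* Put $u=1/(\omega-v)\le1$. By (3.3), $\mathbb E(1-u\tilde R)^2=\delta(v)+o(1)$. Let $L=\lceil\sqrt T\rceil$ and $\kappa=\sqrt{\log T}$, and define
$$H_n=\frac1L\sum_{l<n}|1-uR_l|,\qquad x_n=\frac uL\,\mathbf 1_{\{n<L,\ H_n\le\kappa\}}.$$
Let $\rho\le L$ be the number of trading periods and let $\Delta=\max_{l<L}|1-uR_l|/L$. Then
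$$Y_L=1-\frac\rho L+\frac1L\sum_{l<\rho}(1-uR_l).$$
We have $H_{\rho-1}\le\min\{H_L,\kappa\}$, and $\rho<L$ implies $H_L>\kappa$. Hence
$$|Y_L|\le\mathbf 1_{\{\rho<L\}}+H_\rho\le(1+1/\kappa)\min\{H_L,\kappa\}+\Delta .$$
Moreover,
$$\min\{H_L,\kappa\}\le\frac1L\sum_{l<L}|1-u\tilde R_l|+\min\Big\{\frac1L\sum_{l<L}|R_l-\tilde R_l|,\ \kappa\Big\}.$$
By convexity, the first term has second moment at most $\delta(v)+o(1)$. The second has second moment at most $\kappa\omega/\log T=o(1)$. Also $\mathbb E\Delta^2=O(1/L)$. Thus $\mathbb EY_L^2\le\delta(v)+o(1)$.

Finally, $Y_n=Y_L$ for $n\ge L$, and $\mathbb EY_n^2\le(1+\sqrt\omega)^2$ for $n<L$. Summing over $n$ proves the lemma. ∎

The next strategy trades slowly until it meets a large return. It then restarts, using one order of independence less.

**Lemma 3.5.** *Fix $k\ge2$ and $\gamma>0$. Uniformly over integers $L\in[T^\gamma,T]$,*
$$J_k\le(1+o(1))\frac L2+(v+o(1))\frac{J_{k-1}}{2L}.$$

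*Proof.* Append independent returns of law $\nu$ after period $T-1$. This preserves $k$-wise independence.

*The strategy.* Put $L_j=\lceil L^{1+j/2}\rceil$ for $j\ge0$. Divide the periods into blocks $I_j=[t_j,t_{j+1})$, where $t_0=0$, $|I_0|=\lceil L\log L\rceil$, and $|I_j|=L_j$ for $j\ge1$. At most $b=\lceil2/\gamma\rceil+1$ blocks meet $[0,T]$.

Choose weights $g_n$ that sum to one on each block. They are proportional to $e^{-n/L}$ on $I_0$ and constant on every other block. Summing geometric series gives
$$\sum_{n\in I_0}g_n^2\sim\frac1{2L},\qquad 0\le1-\sum_{l<n}g_l\le e^{-n/L}\quad(n\le t_1).$$
For large $T$, every block satisfies $\sum_{n\in I_j}g_n^2\le1/L_j$ and $\max_{n\in I_j}g_n\le2/L_j$.

Let $\kappa=1+\sqrt\omega$. Call $n\in I_j$ *active* if $\sum_{t_j\le l<n}g_l|R_l|\le\kappa$. Hold $x_n=g_nY_{t_j}$ in active periods and zero otherwise.

Let $\rho$ be the first active period whose return satisfies $|R_\rho|>L_j\log L$, where $I_j$ is its block, and put $\rho=\infty$ if there is none. Choose a strategy whose worst-case cost under $(k-1)$-wise independence is at most $(1+1/T)J_{k-1}$. From time $\rho+1$ onward, apply it to the subsequent returns, with its positions multiplied by $Y_{\rho+1}$.

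*Cost up to time $\rho$.* If $t_j\le n\le t_{j+1}$ and $n\le\rho$, then
$$|Y_n|\le(1+\kappa+2\log L)|Y_{t_j}|.$$
Put $\Lambda=(1+\kappa+2\log L)^b$. For such $n\le T$, both $|Y_n|\le\Lambda$ and $|Y_n|\le\Lambda|Y_{t_j}|$.

By pairwise independence and Chebyshev's inequality, the event $\sum_{l\in I_j}g_l|R_l|>\kappa$ has probability at most $\omega/L_j$. Outside this event the whole block is active. Hence, for $n\le t_1$,
$$\mathbb E[Y_n^2;n\le\rho]\le\mathbb E\Big(1-\sum_{l<n}g_lR_l\Big)^2+\frac{\omega\Lambda^2}L\le e^{-2n/L}+\frac{2\omega\Lambda^2}L .$$
These times contribute at most $(1+o(1))L/2$.

Since the weights of a block sum to one, the same argument gives
$$\mathbb E[Y_{t_{j+1}}^2;\ t_{j+1}\le\rho]\le2\omega\Lambda^2/L_j\qquad(t_{j+1}\le T).$$
The times $n\in(t_{j+1},t_{j+2}]$ with $n\le\min\{\rho,T\}$ therefore contribute at most
$$2\omega\Lambda^4L_{j+1}/L_j=O(\Lambda^4\sqrt L)=o(L).$$
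There are at most $b$ such terms.

*Cost after time $\rho$.* Suppose $\rho=n\in I_j$ and $n<T$. Since $n$ is active,
$$|Y_{n+1}|\le|Y_{t_j}|(1+\kappa+g_n|R_n|)\le a_n|R_n|,\qquad a_n=\Lambda_j\Big(g_n+\frac{1+\kappa}{L_j\log L}\Big),$$
where $\Lambda_0=1$ and $\Lambda_j=\Lambda$ for $j\ge1$. The numbers $a_n$ are deterministic.

Since $|I_0|/(L\log L)^2=o(1/L)$, the first block contributes at most $(1+o(1))/(2L)$ to $\sum_na_n^2$. Each other block contributes $O(\Lambda^2/L_j)=o(1/L)$.

Let $\Gamma_n$ be the pathwise cost of the chosen restart strategy on $R_{n+1},\dots,R_{n+T}$, started from $1$. Conditionally on $R_n$, these returns are $(k-1)$-wise independent with marginals $\nu$. Therefore $\mathbb E[\Gamma_n\mid R_n]\le(1+1/T)J_{k-1}$. For large $T$, the cost after $\rho$ is bounded pathwise by
$$\sum_{n<T}a_n^2R_n^2\,\mathbf 1_{\{|R_n|>\log T\}}\,\Gamma_n .$$
By (3.3), its expectation is at most $(v+o(1))J_{k-1}/(2L)$. ∎

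**Theorem 3.6.** *Fix $s>0$ and $k\ge2$, and put $q=2^{1-k}$. As $T\to\infty$,*
$$\inf_{P\in\mathcal I_k}\mathrm{SR}_P^2\sim C_k(s)\,(sT)^{1-q},\qquad C_k(s)=\min_{0<y<1}\frac{(1+s/y)^q}{(1-y)^{1-q}} .$$
*In particular, for pairwise independent returns,*
$$\inf_{P\in\mathcal I_2}\mathrm{SR}_P^2\sim\big(s+\sqrt{s(1+s)}\big)\sqrt T .$$

*Proof.* We claim that, uniformly in $\nu$,
$$J_k\le(f_k(v)+o(1))\,T^{q_k}. \tag{3.4}$$
For $k=1$ this is Lemma 3.4. Assume it for $k-1$, fix $\varepsilon>0$, and apply Lemma 3.5 with $\gamma=q_k/2$ and $L=\lceil(f_k(v)+\varepsilon)T^{q_k}\rceil$. Since $vf_{k-1}(v)=f_k(v)^2$ and $q_{k-1}=2q_k$,
$$\frac{J_k}{T^{q_k}}\le\frac{f_k(v)+\varepsilon}2+\frac{f_k(v)^2}{2(f_k(v)+\varepsilon)}+o(1)\le f_k(v)+\varepsilon+o(1).$$
As $\varepsilon$ is arbitrary, (3.4) follows.

Combining (3.1), (3.4) and Lemma 3.3 gives
$$\sup_{P\in\mathcal I_k}\frac T{1+\mathrm{SR}_P^2}\sim T^q\max_{0\le v\le\sigma^2}f_k(v).$$
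Substitute $v=(1-y)/s$, for which $\delta(v)=y/(s+y)$. This yields the stated constant. Finally,
$$C_2(s)^2=\min_{0<y<1}\Big(\frac sy+\frac{1+s}{1-y}\Big)=\big(\sqrt s+\sqrt{1+s}\big)^2.\qquad∎$$

For $k\ge3$, the exponent in Theorem 3.6 exceeds that in Theorem 3.2. With a uniform exit-time, $k$-wise independence thus guarantees a strictly higher growth order than factorization of moments up to order $k$.

For a fixed marginal $\nu$, we have $v\to0$ in (3.4). So the nearly extremal marginals must vary with $T$. We do not determine the rate for a fixed marginal.

## 4. Numerical example

Consider the two-regime market of [8, Section 4], with $T=3$, $w_0=1$, $i_0=1$ and
$$Q_n=\begin{pmatrix}0.7&0.3\\0.4&0.6\end{pmatrix},\qquad r_n(i)=1+0.01(n+1)i,\qquad(p_1,p_2,p_3)=(0.2,0.3,0.5).$$
The moments tabulated there give
$$s_0(1)=0.5723,\qquad s_1=(0.4156,\,0.5266),\qquad s_2=(0.3348,\,0.4055).$$
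Equations (2.2), (2.3) and (2.10) yield the following rounded values.

| Class of laws | $\alpha$ | $\beta$ | $\theta$ | Worst-case variance at $\mu=2$ |
|---|---|---|---|---|
| $\mathcal M_2$ or $\mathcal M_3$ | 0.541 | 0.517 | 0.505 | 0.897 |
| $\mathcal M_4$ or $\mathcal M_5$ | 0.466 | 0.445 | 0.573 | 0.682 |
| $\mathcal M_k$, $k\ge6$ | 0.459 | 0.439 | 0.579 | 0.665 |

The last row reproduces the coefficients in [8]. If the returns are only serially uncorrelated, the least attainable variance at this mean can be about 35% higher. Factorization up to order four reduces the possible excess to about 2.5%.
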